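\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prb}{\mathbb{P}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\vv}{\mathbf{v}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\ee}{\mathbf{e}}
\newcommand{\uu}{\mathbf{u}}
\newcommand{\U}{\mathbf{U}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\D}{\mathbf{D}}
\newcommand{\Z}{\mathbf{Z}}
\newcommand{\W}{\mathbf{W}}
\newcommand{\sg}{\boldsymbol{\sigma}}
\newcommand{\Del}{\boldsymbol{\Delta}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newtheorem{assump}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem*{informal}{Main statement}

\title{On the Lifetime of Shallow Neural Network Training with Dropout:\\
A Tight Logarithmic Lower Bound}
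\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Liao and Kyrillidis proved that a shallow ReLU network trained with randomly masked neurons converges linearly up to a small error. Their guarantee covers $K$ iterations only if the width $m$ grows polynomially in $K$, a condition that plain gradient descent does not need. We determine how far it can be relaxed.

It cannot be removed. Take any dataset with generic labels whose inputs lie in an open half-space, as they do whenever the neurons have biases. With a small constant step size $\eta$, dropout forgets this dataset within $\exp(O(m/\eta))$ iterations, at every width. Hence $m/\eta=\Omega(\log K)$ is necessary. This order is also sufficient: on every admissible dataset, the guarantee holds at a width independent of $K$ once $\eta=O(1/\log K)$. For orthonormal inputs we further determine how the error returns: it grows as $(\eta\log K/m)^2$ until it saturates. The lower bound comes from an explicit sequence of masks that switches off a neuron permanently, starting from any network whose subnetworks fit the data.
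\end{abstract}

\section{Introduction}

Gradient descent on a wide enough ReLU network drives the training error to zero, and one width serves for all iterations \citep{du}. \citet{lk} extended the underlying Neural Tangent Kernel (NTK) analysis to training through random subnetworks. For Bernoulli masks and one local step, their Theorem 3 bounds the training error $L_k$ by
\begin{equation}\label{eq:guarantee}
\E[L_k]\le\left(1-\tfrac14\eta\theta\lambda_0\right)^kL_0+B_1\qquad\text{for all }k\le K.
\end{equation}
Here $\theta$ is the probability that a neuron is updated, $\lambda_0$ is the least eigenvalue of the NTK, and the error level $B_1$ is small when the initialization is small and the network is wide. The required width grows as $K^3$. Their dropout corollary has a width linear in $K$, but assumes that $K$ is at most the sample size. They trace the dependence on $K$ to a union bound, and handle it by early stopping. This leaves a question:
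\begin{center}
``\textit{Does a wide network trained with dropout keep its fit forever,\\ and if not, how long does the fit last?}''
\end{center}

\textbf{Challenges.} A lower bound has to describe training long after the NTK approximation is available. This raises three difficulties: $i)$ we know nothing about where the weights are, so the argument must start from an arbitrary network; $ii)$ a run of unlucky masks that merely raises the error proves nothing, since training may repair it, so the damage must be irreversible; and $iii)$ the masks must do this damage quickly, since prescribing a single mask already costs a factor $e^{-\Theta(m)}$ in probability.

\textbf{Motivation and connection to existing methods.} With one local step, the scheme of \citet{lk} is dropout \citep{srivastava} if one mask is drawn per iteration, and multi-sample dropout \citep{inoue} otherwise. We study these two cases. Gradients are full-batch and the labels are fixed, so the masks are the only noise.

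\textbf{Contributions.}
\begin{itemize}
\item We prove that dropout and multi-sample dropout forget every dataset with inputs in an open half-space and generic labels. For dropout, \eqref{eq:guarantee} with a small $B_1$ forces $m/\eta=\Omega(\log K)$ (Theorem~\ref{thm:lower}).
\item We show that $m/\eta=O(\log K)$ suffices on every dataset allowed by \citet{lk}, using a fixed width and a step size of order $1/\log K$ (Theorem~\ref{thm:upper}).
\item For orthonormal inputs we give matching bounds on the error as a function of $K$. There, at any fixed step size, logarithmic width is necessary and sufficient for a small average error (Theorem~\ref{thm:law}).
\end{itemize}

\begin{informal}[Informal]
For dropout to converge and stay converged through $K$ iterations, the ratio of width to step size must be of order at least $\log K$, and this order can be attained.
\end{informal}

\section{Related Works}

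\textbf{Convergence of Masked Training.} \citet{mianjy} analyze dropout for separable classification in the lazy regime. \citet{senen} prove almost sure convergence of a projected version with decreasing step sizes. \citet{shulgin} find an irreducible bias of subnetwork training on quadratic models, and \citet{kolomvaki} carry the NTK analysis over to Gaussian input masks. \textit{We know of no earlier lower bound that ties the width of a dropout network to the duration of its fit.}

\textbf{Dropout Beyond the Kernel Regime.} \citet{shalova} describe the slow drift that small dropout noise causes along a manifold of minimizers. \citet{chizat} classify the mean-field limits of dropout over bounded time horizons. \textit{The effect studied here is caused by rare events, which such limits do not see.}

\textbf{Dying Neurons.} It is known that noise can switch off ReLU units. \citet{cornacchia} study this for label noise, \citet{chen} study the attraction of SGD to invariant sets, and \citet{dufort} model a unit as an absorbed random walk. \textit{We show that masks alone go on killing neurons for as long as the subnetworks fit the data, and we bound the time this takes.}

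\textbf{Borrowed Tools.} We use the perceptron argument of \citet{novikoff}, and Lemma~\ref{lem:disp} is in the spirit of the perceptron cycling theorem \citep{block}. The chain rule along nonsmooth trajectories appears in \citet{davis} and \citet{bolte}. Theorem~\ref{thm:upper} combines it with the differential inclusion method of \citet{benaim}, and claims no new technique. Exponential time scales and changes of measure are standard for small-noise dynamics \citep{fw}, as are the drift arguments we use \citep{hajek}.

\section{Training with Bernoulli Masks}

We keep the model of \citet{lk}. The network is $f(\W,\x)=m^{-1/2}\sum_{r=1}^ma_r\sigma(\ip{\mathbf w_r}{\x})$, where $\sigma$ is the ReLU and the signs $a_r\in\{\pm1\}$ are fixed. Random initialization means $\mathbf w_r\sim\mathcal N(0,\kappa^2\mathbf I)$ with $0<\kappa\le1$, and uniform signs. The inputs $\x_1,\dots,\x_n\in\mathbb R^d$ are the rows of $\X$, and $\y$ is the label vector. Unmarked norms are Euclidean or Frobenius.

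\begin{assump}\label{as:data}
The inputs have unit norm, and no two are parallel.
\end{assump}

It is convenient to rescale. Let $\z_r=\mathbf w_r/\sqrt m$, $\Z=\W/\sqrt m$, $h=\eta/m$, and $\sg_r=\sigma(\X\z_r)$. Let $\D(\z)$ be the diagonal matrix with entries $\mathbb I\{\ip{\z}{\x_i}\ge0\}$. A \emph{step on} $S\subseteq[m]$ is the update
\begin{equation}\label{eq:step}
\z_r\leftarrow\z_r-h\,a_r\X^\top\D(\z_r)\,\bb\quad(r\in S),\qquad\text{with residual}\quad\bb=\sum_{r\in S}a_r\sg_r-\y .
\end{equation}
This is the surrogate gradient step of \citet{lk} with step size $\eta$. Each iteration draws $p$ independent sets, each containing every neuron independently with probability $\xi\in(0,1)$. A neuron receives the average of its updates over the sets that contain it, so $\theta=1-(1-\xi)^p$. Dropout is the case $p=1$. Under Assumption~\ref{as:data}, the least eigenvalue $\lambda_0$ of $\xi\,\E_{\z\sim\mathcal N(0,\mathbf I)}[\D(\z)\X\X^\top\D(\z)]$ is positive \citep{du}.

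The whole network outputs $\uu=\xi\sum_ra_r\sg_r$. We write
\[
\ee=\uu-\y,\qquad L=\|\ee\|^2,\qquad Q=\sum_r\|\sg_r\|^2,\qquad F=\E_S\|\bb\|^2=L+\xi(1-\xi)Q .
\]
Thus $L$ is the training error and $F$ is the mean error of a subnetwork. A subscript $k$ denotes the value at iteration $k$. Expectations are over the masks, and $\bar L_K=\frac1K\sum_{k<K}\E[L_k]$.

Neuron $r$ is \emph{active on} $i$ if $\ip{\z_r}{\x_i}\ge0$. Its \emph{height} is $\max_i\ip{\z_r}{\x_i}$. It is \emph{live} if it is active on some $i$, and \emph{dead} otherwise. A dead neuron contributes nothing and never moves again. We denote the number of live neurons by $N$.

\section{Lifetime of the Fit on Two-Layer ReLU Networks}

\subsection{Generic Lower Bound}

\begin{assump}\label{as:half}
$i)$ Some $\vv$ satisfies $\ip{\vv}{\x_i}>0$ for all $i$. $ii)$ For every nonempty $I\subseteq[n]$, $\sum_{i\in I}y_i\x_i\ne0$.
\end{assump}

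Part $i)$ says exactly that a neuron can be dead. It holds if the inputs have a bias coordinate, or have nonnegative entries, or are linearly independent. Part $ii)$ holds for almost every $\y$. For linearly independent inputs it only asks that no label be zero.

\begin{theorem}\label{thm:lower}
Let Assumptions~\ref{as:data} and~\ref{as:half} hold. There are $\epsilon,\eta_0,C>0$, depending only on the dataset and $\xi$, such that for all $m$, all $p$, all $\eta\le\eta_0$, and every initialization,
\begin{equation}\label{eq:count}
\sum_{k=0}^\infty\Prb(F_k\le\epsilon)\le\exp(Cpm/\eta).
\end{equation}
If also $\|\W_0\|^2\le2md$, then $\bar L_K\ge\epsilon^2/(16\|\y\|^2)$ for every $K\ge\exp(2Cpm/\eta)$.
\end{theorem}

In particular, with probability one the subnetworks fit the data during only finitely many iterations. The error that remains does not decrease with $m$, $p$, $1/\eta$, or $1/\kappa$. By Markov's inequality, random initialization satisfies the norm condition with probability at least $1/2$.

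\begin{corollary}\label{cor:lower}
Under Assumptions~\ref{as:data} and~\ref{as:half}, there are $B_*,c>0$, depending only on the dataset and $\xi$, with the following property. If $\eta\le\eta_0$, $\|\W_0\|^2\le2md$, and \eqref{eq:guarantee} holds with $B_1\le B_*$, then $pm/\eta\ge c\log K$.
\end{corollary}

Both results are proved in Appendix~\ref{app:lower}. The main work is to kill one neuron within $O(1/(hN))$ prescribed iterations, from any state with $F\le\epsilon$:
\begin{enumerate}
\item A residual that is positive on every example kills a neuron with $a_r=1$, by the perceptron argument. To produce such a residual we need, for each example, a stock of neurons that respond strongly to it.
\item We build the stocks one at a time. The existing stocks push a batch of neurons off the examples already covered. Meanwhile, residuals close to positive and negative multiples of $\y$ decrease $\ip{\z_r}{\vv}$ at a steady rate. A neuron of bounded height cannot travel far, so it either dies or becomes large on a new example.
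\item A nearly empty mask gives the residual $-\y$. The opposite sign comes from the fit itself: a subnetwork with more than a $\xi$ fraction of the neurons overshoots the labels. We show how to reuse this subnetwork without changing its output.
\item Only the masks of live neurons matter, so the whole sequence has probability $e^{-O(p/h)}$. At most $m$ neurons can die.
\end{enumerate}

\subsection{Matching Upper Bound}

\begin{theorem}\label{thm:upper}
Let Assumption~\ref{as:data} hold, let $p=1$, and fix $\xi$, $\kappa$, and $\delta\in(0,1)$. For every sufficiently large $m$ there is $c>0$ such that, with probability at least $1-\delta$ over the initialization, \eqref{eq:guarantee} holds with $B_1=4\xi(1-\xi)n\kappa^2$ for all $K\ge2$ and $\eta\le c/\log K$.
\end{theorem}

The width does not depend on $K$, and the error level has the order that \citet{lk} obtain for dropout. The proof, in Appendix~\ref{app:upper}, uses the NTK only for the initial descent. After that, the iterates need exponentially long to cross a non-critical level of $F$. Combining Theorem~\ref{thm:upper} with Corollary~\ref{cor:lower} gives the following.

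\begin{corollary}\label{cor:tight}
Let Assumptions~\ref{as:data} and~\ref{as:half} hold, let $p=1$ and $\delta<1/2$, and fix $\kappa$ with $B_1:=4\xi(1-\xi)n\kappa^2\le B_*$. Consider the pairs $(m,\eta)$ with $\eta\le\eta_0$ for which \eqref{eq:guarantee} holds with probability at least $1-\delta$. The infimum of $m/\eta$ over these pairs is $\Theta(\log K)$ as $K\to\infty$.
\end{corollary}

\textit{\textbf{Remark.}} The ratio $m/\eta$ is the natural cost. It is proportional to the number of neuron updates needed to halve the first term of \eqref{eq:guarantee}.

\subsection{Rate of Forgetting for Orthonormal Inputs}

Theorem~\ref{thm:upper} pays for the horizon with the step size. On orthonormal inputs one can pay with the width instead, and the constants do not depend on $n$.

\begin{theorem}\label{thm:law}
Let the inputs be orthonormal, $|y_i|=1$, and $p=1$. There are $c,C>0$, depending only on $\xi$, such that for $m\ge m_0(n,\delta)$ the following holds with probability at least $1-\delta$ over the initialization. For all $\eta\le1$ and $K\ge C(m/\eta)^6$,
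\[
c\,n\min\{1,\Gamma\}^2\ \le\ \bar L_K\ \le\ C\,n\max\{\Gamma,\kappa^2,m^{-1/3}\}^2,\qquad\text{where }\Gamma=\frac{\eta\log K}{m}.
\]
\end{theorem}

For $\max\{\kappa^2,m^{-1/3}\}\le\Gamma\le1$, the average error is therefore $\Theta(n\Gamma^2)$. Corollary 1 of \citet{lk} takes $\kappa=n^{-1/2}$ and has error level $O(1)$. For large $n$ and $K\to\infty$, the width needed to keep $\bar L_K$ at that level on these data is $\Theta(\sqrt n\,\eta\log K)$. The proof, in Appendix~\ref{app:law}, shows that about $1/\Gamma$ neurons remain active on each example, and that $N$ neurons leave a bias of order $1/N$.

\section{Conclusion}

With a constant step size, dropout has no guarantee of small error that lasts forever. The polynomial dependence on $K$ in \citet{lk} can be lowered to $m/\eta=\Theta(\log K)$ and no further. The horizons involved are far longer than practical training runs, so the result limits what can be proved and does not predict failures in practice.

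Several questions remain open. The constants in Theorems~\ref{thm:lower} and~\ref{thm:upper} depend on the dataset and are not explicit. We prove that logarithmic width suffices at a \emph{fixed} step size only for orthonormal inputs, and there for the average error. We do not treat several local steps, categorical masks, or lower bounds for inputs that lie in no open half-space.

\appendix

\section{Preliminaries}\label{app:prelim}

The letters $c,C$ denote positive constants that may change from line to line. We often use $hN\le hm=\eta\le1$. The mask construction is Lemma~\ref{lem:kill} in Appendix~\ref{app:kill}. Three general facts about the update \eqref{eq:step} are Lemmas~\ref{lem:norm}--\ref{lem:descent} in Appendix~\ref{app:aux}.

We also use a Chernoff bound for adapted variables $V_k\in[0,1]$ with conditional means $\bar V_k$. For a fixed interval $I$ of iterations, with probability at least $1-2e^{-t}$,
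\begin{equation}\label{eq:chernoff}
\tfrac12\sum_{k\in I}\bar V_k-t\ \le\ \sum_{k\in I}V_k\ \le\ 2\sum_{k\in I}\bar V_k+t .
\end{equation}
It holds because $e^{V_k-2\bar V_k}$ and $e^{\bar V_k/2-V_k}$ have conditional mean at most one.

\section{Proof of Theorem~\ref{thm:lower} and Corollary~\ref{cor:lower}}\label{app:lower}

Take $\epsilon,\eta_0,C_0$ from Lemma~\ref{lem:kill}, and assume $\eta_0\le1/n$. An iteration is a step on a prescribed set $S$ of live neurons if all $p$ masks select exactly $S$ among the live neurons. This has probability at least $\min\{\xi,1-\xi\}^{pN}$. So from any state with $F\le\epsilon$, a neuron dies within $T=\lceil C_0/h\rceil$ iterations with probability at least
\[
q=\min\{\xi,1-\xi\}^{C_0p/h}.
\]
Start a trial of length $T$ at each iteration with $F_k\le\epsilon$ that is not inside an earlier trial. Each trial contains a death with conditional probability at least $q$, and at most $m$ trials can contain one. The expected number of trials is therefore at most $m/q$. The sum in \eqref{eq:count} is at most $mT/q\le e^{Cp/h}$, since $m\le1/h$.

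Enlarge $C$ so that $K\ge e^{2Cp/h}$ implies both $e^{Cp/h}\le K/4$ and $2d/(hK)\le\epsilon/4$. Then \eqref{eq:count} and Lemma~\ref{lem:norm}(b) give
\[
\frac{3\epsilon}4\le\frac1K\sum_{k<K}\E[F_k]\le2\|\y\|\sqrt{\bar L_K}+\frac\epsilon4 ,
\]
which proves the theorem.

For the corollary, let $B_*=\epsilon^2/(32\|\y\|^2)$. The norm condition gives $L_0\le Cm$. Averaging \eqref{eq:guarantee} and using $\theta\ge\xi$ then gives $\bar L_K\le B_*+C/(hK)$. If $\log K\ge C'p/h$ with $C'$ large, this is less than $2B_*$, which contradicts the theorem. \qed

\section{Proof of Theorem~\ref{thm:upper}}\label{app:upper}

\textbf{The mean dynamics.} Call a diagonal matrix $\D_r$ \emph{admissible} if it agrees with $\D(\z_r)$, except that entries with $\ip{\z_r}{\x_i}=0$ may take any value in $[0,1]$. Let $\mathcal G(\Z)$ be the set of matrices whose rows are
\[
\xi a_r\X^\top\D_r\big(\ee+(1-\xi)a_r\sg_r\big),\qquad\D_r\text{ admissible}.
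\]
The conditional mean of $\Z_{k+1}-\Z_k$ lies in $-h\mathcal G(\Z_k)$. A \emph{solution} is a Lipschitz path with $\dot\Z\in-\mathcal G(\Z)$ almost everywhere. The derivative of a Lipschitz function vanishes almost everywhere on its zero set. Hence, along a solution and for almost every time, $\dot\sg_r=\D_r\X\dot\z_r$ for every admissible $\D_r$, and
\begin{equation}\label{eq:chain}
\dot F=-2\|\dot\Z\|^2 .
\end{equation}

Call $F(\Z)$ a \emph{critical value} if $0\in\mathcal G(\Z)$. For fixed $m$ there are finitely many. Indeed, consider the subspace on which the preactivations that vanish at $\Z$ are zero. Near $\Z$ in this subspace, $F$ is a convex quadratic determined by the signs $a_r$ and the signs of the preactivations. Every element of $2\mathcal G(\Z)$ projects to its gradient. So a critical value is the minimum of one of finitely many quadratics.

\textbf{The initial descent.} Let $B_0=\xi(1-\xi)n\kappa^2$. For large $m$, there is a compact set $\mathcal K$ of initializations, of probability at least $1-\delta$, on which $Q_0\le n\kappa^2$, $L_0\le C$, and
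\[
\frac\xi m\sum_r\D_r\X\X^\top\D_r\succeq\frac{\lambda_0}2\mathbf I
\]
for all admissible matrices at all points with $\max_r\|\z_r-\z_{0,r}\|\le m^{-2/3}$. Here $C$ does not depend on $m$. This follows from Markov's inequality and the law of large numbers, because the fraction of neurons with some $|\ip{\mathbf w_{0,r}}{\x_i}|\le m^{-1/6}$ tends to zero.

A solution starting in $\mathcal K$ has $F\le C$ by \eqref{eq:chain}, and so $\|\dot\z_r\|\le C$. The matrix bound therefore holds up to time $t_1=m^{-3/4}$. On that interval,
\[
\dot\ee=-\xi^2\sum_r\D_r\X\X^\top\D_r\big(\ee+(1-\xi)a_r\sg_r\big),\qquad\text{so}\qquad\dot L\le-\xi\lambda_0mL+C\sqrt m .
\]
Also $\sqrt{Q(t_1)}\le\sqrt{Q_0}+Cm^{-1/4}$. For large $m$ it follows that
\begin{equation}\label{eq:initial}
L(t)\le e^{-\xi\lambda_0mt}L_0+\tfrac12B_0\quad(t\le t_1),\qquad F(t_1)\le2B_0 .
\end{equation}
Fix such an $m$; constants may now depend on it. Pick $\alpha\in(2B_0,3B_0)$ that is not a critical value.

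\textbf{The iterates.} Stop the process when $F$ first exceeds $1+\max\{3B_0,\max_{\mathcal K}F\}$. Until then the heights are bounded and the steps have length $O(h)$. By Lemma~\ref{lem:disp}, the iterates stay in a fixed ball. Call an interval of iterations \emph{$\omega$-quiet} if, from its start, all partial sums of the martingale parts of $\Z_{k+1}-\Z_k$ have norm at most $\omega$.

Assign time $hk$ to iteration $k$. As $h,\omega\to0$, any sequence of $\omega$-quiet trajectories of bounded duration has a subsequence that converges uniformly to a solution. This follows from the Arzel\`a--Ascoli theorem and weak-$*$ compactness of the matrices $\D(\z_r)$, viewed as functions of time. Consequently there are $\omega,h_0>0$ such that, for $h\le h_0$:
\begin{enumerate}
\item If the first $\lceil t_1/h\rceil$ iterations are $\omega$-quiet, then $L_k\le e^{-\xi\lambda_0\eta k}L_0+B_0$ during them, and $F\le\alpha$ at their end.
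\item If an $\omega$-quiet interval of length $\lceil1/h\rceil$ starts with $F\le\alpha$, then $F\le3B_0$ during it, and $F\le\alpha$ at its end.
\end{enumerate}
In neither case is the process stopped, since $F$ does not increase along the limit. A failure of the first claim would contradict \eqref{eq:initial}. A failure of the second would give a solution with $F(0)\le\alpha\le F(1)$. By \eqref{eq:chain} this solution is constant, which makes $\alpha$ a critical value.

By Azuma's inequality, each of these intervals is $\omega$-quiet except with probability $Ce^{-c/h}$. On the exceptional event we use $L_k\le CK$, which follows from Lemma~\ref{lem:norm}(c). Hence, for $k\le K$,
\[
\E[L_k]\le e^{-\xi\lambda_0\eta k}L_0+3B_0+CK^2e^{-c/h}.
\]
If $\eta\log K$ is small enough, the last term is at most $B_0$. Since $\theta=\xi$, this implies \eqref{eq:guarantee}. \qed

\section{Proof of Theorem~\ref{thm:law}}\label{app:law}

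For orthonormal inputs, the numbers $\ip{\z_r}{\x_i}$ for a fixed $i$ evolve as a network with $n=d=1$. So it suffices to treat that case, where we may take $y=1$ by flipping all signs. For $m\ge m_0$, with probability at least $1-\delta$, each of the $n$ networks starts with $\|\Z_0\|^2\le2\kappa^2$, with all heights at most $m^{-1/3}$, and with at least $m/8$ live neurons of sign $+1$. Constants depend only on $\xi$.

Let $\zeta_r=a_rz_r$ for live $r$, and let $S$ be the set of selected live neurons. Then $b=\sum_{r\in S}\zeta_r-1$, and a step subtracts $hb$ from $\zeta_r$ for each $r\in S$. A superscript $+$ denotes a value after the step, computed before newly dead neurons are removed. Since $\E b^4\le CF^2$, the Paley--Zygmund inequality and Lemma~\ref{lem:norm}(a) give
\begin{equation}\label{eq:pz}
\Prb(b^2\ge F/2)\ge c,\qquad\E|b|\ge c/\sqrt N .
\end{equation}
Put $\Psi=\sum_{r\text{ live}}\big(\zeta_r-\frac1{\xi N}\big)^2$ and $\beta=1-\frac{|S|}{\xi N}$. Then $|\beta|\le1/\xi$, $\E\beta^2\le C/N$, $Q\le2\Psi+C/N$, and $\Psi\le2Q+C/N\le CF$. Moreover,
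\begin{equation}\label{eq:psi}
\Psi^+-\Psi=-2hb(b+\beta)+h^2|S|b^2\le-\tfrac h2b^2+2h\beta^2,\qquad\E\Psi^+\le(1-ch)\Psi+\frac{Ch}N .
\end{equation}

\subsection{Lower Bound}

Start at an iteration before $K$ with $N\ge4A^2$, where $A\ge1$ is a constant chosen below. Lemma~\ref{lem:norm}(c) gives $\Psi\le CK$. By \eqref{eq:psi}, after $Ch^{-1}\log K$ iterations, with probability at least $1/2$ either a neuron has died or $\Psi\le C/N$. In the second case some live neuron $r$ has $z_r\le C/N$.

We now tilt the masks against $r$. Let $\iota=\mathbb I\{r\in S\}$, let $b'=b-\iota\zeta_r$ be the residual of the other neurons, and let $\rho=A/\sqrt N\le1/2$. Draw each mask with density $1+\rho a_r(\iota-\xi)\operatorname{sign}b'$, and write $\tilde\E$ for the resulting expectation. Stop after $k^*$ iterations, at the first death or at $T=\lceil1/h\rceil$, whichever is earlier.

Let $\bar\zeta$ be the mean of the $N$ signed heights, and let $Y=z_r-a_r\bar\zeta$. Then $Y^+-Y=-ha_r(\iota-|S|/N)b$, whose untilted mean is $-h\xi(1-\xi)Y$. The tilt adds
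\[
-h\rho\xi(1-\xi)\,\E\Big[\Big(1-\frac1N\Big)|b'|+\Big(1-\frac{|S\setminus\{r\}|+1}N\Big)\zeta_r\operatorname{sign}b'\Big].
\]
We apply \eqref{eq:pz} to the other $N-1$ neurons, and use $|\zeta_r|=z_r$ and $|\bar\zeta|\le\sqrt{Q/N}$. This bounds the conditional drift by
\begin{equation}\label{eq:tilt}
\tilde\E[Y^+-Y]\le h\big(\sqrt{Q/N}-cA/N\big).
\end{equation}
Each density is at most $2$. So the first part of \eqref{eq:psi} shows that $Q$ at any of these iterations, $Q^+$ at the last one, and $h\sum b^2$ all have tilted mean at most $C/N$, with $C$ independent of $A$. Initially $Y\le C/N$. At the end $Y^+\ge-h|b|-\sqrt{Q^+/N}$, which has tilted mean at least $-C/N$ because $h\le1/N$. Summing \eqref{eq:tilt} gives $Ah\,\tilde\E k^*\le C$. For large $A$, a death therefore occurs with tilted probability at least $1/2$.

The likelihood ratio has second moment at most $(1+\rho^2)^T\le e^{2A^2/(hN)}$. By Cauchy--Schwarz, the true probability of a death is at least $\frac14e^{-2A^2/(hN)}$. For $N\ge N_1:=4A^2/\min\{1,\Gamma\}$ this is at least $\frac14K^{-1/2}$.

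We count trials as in Appendix~\ref{app:lower}. The expected number of iterations $k<K$ with $N_k\ge N_1$ is at most $Cmh^{-1}\sqrt K\log K\le K/2$. Lemma~\ref{lem:norm}(a) then gives $\frac1K\sum_{k<K}\E F_k\ge c\min\{1,\Gamma\}$. Since $\Gamma\ge h$ and $K\ge Ch^{-6}$, Lemma~\ref{lem:norm}(b) yields the lower bound.

\subsection{Upper Bound}

Let $g=\max\{\Gamma,\kappa^2,m^{-1/3}\}$ and $G=g/\vartheta^2$. The constant $\vartheta\in(0,1)$ is chosen in Step 3, and the constants in Steps 1 and 2 do not depend on it. Lemma~\ref{lem:norm}(b) and $L\le F$ give $\bar L_K\le C$, so we may assume $G\le1$. Let $k^*$ be the first iteration with fewer than $1/G$ live neurons of sign $+1$, or $K$ if that is earlier.

For two live neurons $r,r'$ of sign $+1$, put
\[
\Delta=z_r-z_{r'},\qquad\chi=\mathbb I\{r\in S\}-\mathbb I\{r'\in S\},\qquad\bar b=b-\chi\Delta/2 .
\]
Then $\Delta^+-\Delta=-h\chi\bar b-\frac h2\chi^2\Delta$. Given the other masks, $\bar b$ has the same value for $\chi=1$ and $\chi=-1$, and these outcomes are equally likely. So $\exp(-\vartheta\chi\bar b-\vartheta^2\bar b^2/2)$ has conditional mean at most one.

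We combine this with \eqref{eq:chernoff} at $t=10\log K$, with \eqref{eq:pz}, and with $h\log K=\Gamma$. With probability at least $1-K^{-3}$, every interval $I\subseteq[0,k^*)$ and every such pair that is live during $I$ satisfy
\begin{align}
h\sum_I\beta^2&\le CG(1+h|I|),&h\sum_I\mathbb I\{b^2\ge F/2\}&\ge ch|I|-C,\label{eq:ev1}\\
-h\sum_I\chi\bar b&\le\frac{\vartheta h}2\sum_I\bar b^2+\frac{Cg}\vartheta,&h\sum_I\chi^2&\ge ch|I|-C.\label{eq:ev2}
\end{align}
Steps 1--3 take place on this event.

\textbf{Step 1: the energy stays small.} Suppose that a step reduces the number of live neurons from $N$ to $N'$. Removing terms lowers $\Psi$. Replacing $\frac1{\xi N}$ by $\frac1{\xi N'}$ raises $\sqrt\Psi$ by at most $\frac2\xi(N'^{-1/2}-N^{-1/2})$. Let $M=\max_{k<k^*}\Psi_k$. Before $k^*$, these corrections add at most $C\sqrt{MG}$ to $\Psi$ in total.

Take $C_1$ large, so that in particular $\Psi_0\le C_1G$. For $k<k^*$, let $I$ run from the last time with $\Psi\le C_1G$ up to $k$. After its first step, $F\ge cC_1G$ on $I$. By \eqref{eq:psi} and \eqref{eq:ev1},
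\[
\Psi_k\le C_1G+CG(1+h|I|)-cC_1G(h|I|-C)+C\sqrt{MG}.
\]
For large $C_1$ the coefficient of $|I|$ is negative. Hence $M\le CG$, and so $Q\le CG$ before $k^*$. Summing \eqref{eq:psi} once more gives $h\sum_Ib^2\le CG(1+h|I|)$ for every $I\subseteq[0,k^*)$.

\textbf{Step 2: the heights stay close.} Since $\bar b^2\le2b^2+Q$, the first bound in \eqref{eq:ev2} is at most $C(g/\vartheta)(1+h|I|)$. Initially $\Delta\le g$. Let $I$ start at the last time with $\Delta\le C_2g/\vartheta$. At its end,
\[
\Delta^+\le\frac g\vartheta\big(C_2+C(1+h|I|)-cC_2(h|I|-C)\big).
\]
Taking $C_2$ large gives $\Delta^+\le C_3g/\vartheta$ for all pairs at all iterations before $k^*$.

\textbf{Step 3: many neurons survive.} If a neuron of sign $+1$ dies, then $b>0$. The step changes the true output of $S$ by at most $h|S|b\le b$, so that output is still at least $1$. Hence the survivors of sign $+1$ have total height at least $1$. The dying neuron has negative height, so by Step 2 each of these survivors has height at most $C_3g/\vartheta$. There are thus at least $\vartheta/(C_3g)$ of them. For $\vartheta\le1/C_3$ this is at least $1/G$, and so $k^*=K$.

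\textbf{Step 4: the error.} We have $e^+=e-\xi h|S|b$ and $\E[|S|b]=\xi Ne+(1-\xi)(1+e)$. Hence
\[
\E(e^+)^2\le e^2-\xi^2hNe^2+h|e|+h^2N^2Q .
\]
Let $\Xi=e^2/(hN)+C_4N\Psi$ with $C_4$ large. Together with \eqref{eq:psi}, this gives
\[
\E\,\Xi^+-\Xi\le-ce^2+C(N^{-2}+h).
\]
Sum this until $K$, or until $N<1/G$ or $\Psi$ exceeds the bound of Step 1. Before that time $\Xi\le C/h$, because $e^2\le N\Psi$. The values $\Xi^+_k\ge0$ and $\Xi_{k+1}$ differ at no more than $m$ iterations. So the stopped sum of $e_k^2$ has mean at most $CK(g^2+h)+Cm/h$.

The sum is stopped early with probability at most $K^{-3}$, and always $e_k^2\le CK$ by Lemma~\ref{lem:norm}(c). Since $h\le1/m\le g^2$ and $K\ge Ch^{-6}$, we obtain $\bar L_K\le Cg^2$. \qed

\section{Lemma for Theorem~\ref{thm:lower}}\label{app:kill}

\begin{lemma}\label{lem:kill}
Let Assumptions~\ref{as:data} and~\ref{as:half} hold. There are $\epsilon,\eta_0,C_0>0$, depending only on the dataset and $\xi$, with the following property. If $\eta\le\eta_0$, then from every state with $F\le\epsilon$ and $N$ live neurons, some sequence of at most $C_0/(hN)$ steps \eqref{eq:step} kills a neuron.
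\end{lemma}

\begin{proof}
We stop as soon as a neuron dies. By Assumption~\ref{as:half}, we can perturb and scale $\vv$ so that
\[
\ip{\vv}{\x_i}\ge1\ \text{ for all }i,\qquad\Big|\sum_{i\in I}y_i\ip{\vv}{\x_i}\Big|\ge1\ \text{ for all nonempty }I\subseteq[n].
\]
Fix an integer $\nu\ge1$ with $\gamma:=\frac{2\nu+2}{2\nu+1}<\frac1\xi$, and set
\[
\Lambda=2\|\vv\|\ge2,\qquad R=(2\Lambda)^n,\qquad\mu=\max\{R,\,2n\Lambda\|\y\|_\infty\},\qquad\omega=\frac{\gamma-1}{4n\Lambda}.
\]
We will choose a small $\varphi\in(0,\omega]$, and after it small $\eta_0$ and $\epsilon$. The constants $c,C$ do not depend on these three numbers. Initially $Q\le C\epsilon$, so all heights are at most $1$. Lemma~\ref{lem:norm}(a) gives $N\ge c/\epsilon$.

\textbf{Step 1: the reserve.} Select each live neuron independently with probability $\gamma\xi$. By Chebyshev's inequality, some outcome leaves at least $(1-\gamma\xi)N/2$ live neurons unselected, and has output $\U=\sum_{r\text{ selected}}a_r\sg_r$ within $\sqrt Q$ of $\gamma\uu$. Call the selected set the \emph{reserve}. Initially $\|\U-\gamma\y\|\le C\sqrt\epsilon$. Until Step 6 we assume that
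\begin{equation}\label{eq:reserve}
\|\U-\gamma\y\|\le\omega\quad\text{at all times.}
\end{equation}
Replacing $(\mathbf a,\y)$ by $(-\mathbf a,-\y)$ does not change the dynamics. So we may assume that $N'\ge cN$ of the unselected live neurons have $a_r=1$. Apart from the reserve, we use only these. They are handled in \emph{batches} of size $s=\lfloor N'/M_0\rfloor$, where $M_0$ is a constant fixed in Step 5. The constants in Steps 2--4 do not depend on $s$. Note that $hs\le\eta_0$, and that $s$ is large when $\epsilon$ is small.

\textbf{Step 2: pushes.} Let $J\subseteq[n]$, $\ell\ge1/s$, and $\Phi=\mu s\ell\ge\mu$. An \emph{$\ell$-push} is a step whose residual satisfies
\[
b_j\ge\Phi\quad(j\in J),\qquad-\|\y\|_\infty\le b_i\le9n\Phi\quad(i\in[n]).
\]
It moves each neuron by at most $9n^2h\Phi$. Say that a neuron is \emph{on $J$} if it is active on some $j\in J$. A push lowers $\ip{\z}{\vv}$ for such a neuron by at least $h(\Phi-n\Lambda\|\y\|_\infty)\ge h/2$.

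We claim that a neuron that starts at height at most $\ell$, and is pushed for as long as it is on $J$, receives at most $C/(hs)$ pushes and keeps height at most $\Lambda\ell$. Let $\z^\circ$ be its starting point minus $2\ell\vv$, so that $\ip{\z^\circ}{\x_i}\le-\ell$ for all $i$. Initially $\|\z-\z^\circ\|=\Lambda\ell$. While $\|\z-\z^\circ\|\le\Lambda\ell$, every active $i$ has $\ell\le\ip{\z-\z^\circ}{\x_i}\le\Lambda\ell$. So for small $\eta_0$, a push changes $\|\z-\z^\circ\|^2$ by at most
\[
-2h\ell(\Phi-n\Lambda\|\y\|_\infty)+81n^4h^2\Phi^2\le-\tfrac12h\ell\Phi=-\tfrac12\mu hs\,\ell^2 .
\]
The claim follows by induction.

\textbf{Step 3: producing pushes.} A \emph{stock for $j$} is a set of neurons whose height is attained at example $j$. Suppose that we have disjoint stocks for all $j\in J$, with heights in $[\ell/R,R]$. From each stock, take neurons until their total height reaches $4\Phi$. Since $R\le\Phi$, the total is at most $5\Phi$, so we take at most $5\mu Rs$ neurons from each. Together they form a \emph{team}.

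Suppose that every team member has moved by at most $\ell/(2R)$, which is at most half its original height. Then the output of the team is at least $2\Phi$ on each $j\in J$, and lies in $[0,7.5n\Phi]$ on every example. Up to $s$ further neurons of height at most $\Lambda\ell$ add between $0$ and $\Phi$. A step on the team together with these neurons is therefore an $\ell$-push.

A team can thus serve for $\lfloor1/(18n^2R\mu hs)\rfloor$ pushes, after which we discard it and form a new one. So $O(1/(hs))$ pushes use $O(s)$ neurons from each stock.

\textbf{Step 4: processing a batch.} Suppose that a batch has heights at most $\ell$, where $\ell\ge1/s$, and that the stocks for $J$ have heights in $[\ell/R,R]$. We bring each neuron of the batch to a position that is not on $J$ and has height in $[\frac1{2s},\Lambda\ell]$. A neuron in such a position is \emph{finished}, and is left out of the remaining steps for this batch.

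First apply $\ell$-pushes to the neurons on $J$ until none is left. By Step 2 this takes at most $C/(hs)$ steps. Every unfinished neuron now has height below $\frac1{2s}$.

Next, repeat the following \emph{sweep}. Apply one $\frac1s$-push to the neurons on $J$, if there are any. Then consider the unfinished neurons that are not on $J$; their heights are below $\frac1{2s}$. Sort them by the sign of $\sum_{i\text{ active}}y_i\ip{\vv}{\x_i}$, and split each class into at most $C/\varphi$ groups of at most $\varphi s/n$ neurons. The output of a group has norm at most $\varphi$.
\begin{itemize}
\item For a group of negative sign, take a step on the group alone. The residual is within $\varphi$ of $-\y$.
\item For a group of positive sign, take a step on the group together with the reserve. We call this a \emph{reverse step}. By \eqref{eq:reserve}, the residual is within $2\omega$ of $(\gamma-1)\y$.
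\end{itemize}
By the choice of $\vv$ and $\omega$, either step lowers $\ip{\z}{\vv}$ by at least $h(\gamma-1)/2$ for every neuron in the group. A push does so as well.

For small $\eta_0$, every move in a sweep has length at most $\frac1{2s}$. So each run of consecutive pushes starts at height at most $\frac1s$, and by Step 2 all heights remain at most $\Lambda/s$. By Lemma~\ref{lem:disp}, a neuron stays within $C/s$ of its position before the first sweep. It can therefore make at most $C/(hs)$ moves. Every unfinished neuron moves in every sweep, so all are finished after $C/(hs)$ sweeps.

In total, processing a batch takes at most $C/(\varphi hs)$ steps, of which at most $C/(hs)$ are pushes. It uses at most $As$ neurons from each stock, for an integer $A\ge1$ that does not depend on $\varphi$.

\textbf{Step 5: covering all examples.} Let $M_t=(2n^2A)^{n-t}$ for $0\le t\le n$. Stage $t$ starts with:
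\begin{itemize}
\item a number $\ell_t\in[\frac1s,(2\Lambda)^t]$, and $M_t$ batches with heights at most $\ell_t$;
\item a set $J$ of $t$ examples, and a stock for each of them with heights in $[\ell_t/(2\Lambda)^t,R]$.
\end{itemize}
Stage $0$ has $J=\emptyset$ and $\ell_0=1$. In stage $t<n$, process all batches with $\ell=\ell_t$. Let $\ell_{t+1}$ be twice a median of the resulting heights, so that $\frac1s\le\ell_{t+1}\le2\Lambda\ell_t$.

Each of these heights is attained outside $J$. Within the upper half, at least $M_ts/(2n)=nAM_{t+1}s$ neurons attain it at the same example $j$. Add $j$ to $J$, and make these neurons its stock. This is enough for all later stages. Take the $M_{t+1}$ new batches from the lower half. The conditions for stage $t+1$ then hold.

In stage $n$ we have $J=[n]$, so the initial pushes of Step 4 kill a neuron. Since $s\ge cN$, the stages take at most $C/(\varphi hN)$ steps in total.

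\textbf{Step 6: maintaining the reserve.} It remains to secure \eqref{eq:reserve}. After every $\nu$ reverse steps, split the reserve into two parts whose outputs are within $\sqrt{Q_{\rm res}}$ of $\U/2$, where $Q_{\rm res}=\sum_{r\text{ in reserve}}\|\sg_r\|^2$. A random split shows that this is possible. Take one step on each part. This at most triples the number of steps.

Call the $\nu$ reverse steps and these two steps a \emph{cycle}. Up to errors bounded below, the residuals seen by a reserve neuron in one cycle add up to
\begin{equation}\label{eq:cycle}
\nu(\U-\y)+\big(\tfrac12\U-\y\big)=\big(\nu+\tfrac12\big)(\U-\gamma\y).
\end{equation}

We argue by induction on the steps. Suppose that \eqref{eq:reserve} and $\sqrt{Q_{\rm res}}\le\varphi$ have held before each step so far. Then the count of Step 5 applies to these steps, and all residuals seen by the reserve have norm at most $C$. Each reserve neuron has therefore moved by at most $C/(\varphi N)$. This gives $\sqrt{Q_{\rm res}}\le C\sqrt\epsilon+C/(\varphi\sqrt N)$, which is at most $\varphi$ for small $\epsilon$.

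Group the cycles into blocks of $\nu'$ cycles, where $\nu'$ will depend on $\varphi$, and take $\eta_0\le\varphi^2/\nu'$. Within a block, $\U$ changes by at most $C\nu'hN\le C\varphi^2$. Let $\Del$ be the value of $\U-\gamma\y$ at the start of the block. The errors in \eqref{eq:cycle} come from this change, from the groups, and from the split. So in each cycle of the block, the residuals seen by a reserve neuron add up to within $C\varphi$ of $(\nu+\frac12)\Del$.

Choose $\nu'$ by Lemma~\ref{lem:descent} with tolerance $C\varphi$. Apply that lemma to each reserve neuron with $\bb=a_r(\nu+\frac12)\Del$, and sum over the reserve. Over a complete block, $\ip{\Del}{\U}$ increases by at most $C\varphi^2\nu'hN$. Hence $\|\U-\gamma\y\|^2$ increases by at most
\[
C\varphi^2\nu'hN+C(\nu'hN)^2\le C\varphi^2\nu'hN .
\]
There are at most $C/(\varphi\nu'hN)$ complete blocks. So after the current step,
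\[
\|\U-\gamma\y\|\le C\sqrt\epsilon+C\sqrt\varphi .
\]
For small $\varphi$ and $\epsilon$ this is at most $\omega$. This closes the induction and proves the lemma with $C_0=C/\varphi$.
\end{proof}

\section{Auxiliary Results}\label{app:aux}

\begin{lemma}\label{lem:norm}
Let $\eta\le1/n$.
\begin{enumerate}
\item[(a)] $F\ge(1-\xi)\|\y\|^2/\max\{N,1\}$.
\item[(b)] $\frac1K\sum_{k<K}\E[F_k]\le2\|\y\|\sqrt{\bar L_K}+\|\Z_0\|^2/(hK)$.
\item[(c)] If $p=1$, then $\|\Z_k\|^2\le\|\Z_0\|^2+hk\|\y\|^2$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) The case $N=0$ is clear. Otherwise $\|\uu\|^2\le\xi^2NQ$, and minimizing over $\uu$ gives
\[
F\ge\|\uu-\y\|^2+\frac{1-\xi}{\xi N}\|\uu\|^2\ge\frac{1-\xi}{1-\xi+\xi N}\|\y\|^2 .
\]

(b), (c) We have $\D(\z_r)\X\z_r=\sg_r$ and $hmn\le1$. So a step changes $\|\Z\|^2$ by
\[
-2h\ip{\bb+\y}{\bb}+h^2\sum_{r\in S}\|\X^\top\D(\z_r)\bb\|^2\le-h\big(\|\bb\|^2+2\ip{\y}{\bb}\big)\le h\|\y\|^2 .
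\]
This proves (c). For general $p$, convexity bounds the change of $\|\z_r\|^2$ by the average of its changes over the sets that contain $r$. Given one set that contains $r$, its expected weight in this average is $\theta/(p\xi)$, for every $r$. Hence
\[
\E\|\Z_{k+1}\|^2-\E\|\Z_k\|^2\le-\frac{h\theta}\xi\,\E\big[F_k+2\ip{\y}{\ee_k}\big].
\]
Sum over $k<K$, and use $\theta\ge\xi$ and Cauchy--Schwarz.
\end{proof}

\begin{lemma}\label{lem:disp}
There is $C$, depending only on $\X$, with the following property. Let $\z_0,\dots,\z_T\in\mathbb R^d$. Suppose that for each $t<T$, the height of $\z_t$ and the norm of $\z_{t+1}-\z_t$ are at most $\ell$, and $\z_{t+1}-\z_t$ lies in the span of the inputs on which $\z_t$ is active. Then $\|\z_T-\z_0\|\le C\ell$.
\end{lemma}

\begin{proof}
Let $I$ be the set of examples that are active at some $t<T$. We prove a bound $C_{|I|}\ell$ by induction on $|I|$. If $I$ is empty, nothing moves.

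For $i\in I$, let $t'$ and $t''$ be the first and last times before $T$ at which $i$ is active. At both times $\ip{\z}{\x_i}\in[0,\ell]$. The segments $[0,t']$ and $[t''+1,T]$ involve fewer examples, so $|\ip{\z_T-\z_0}{\x_i}|\le(2C_{|I|-1}+2)\ell$. Now $\z_T-\z_0$ lies in the span of $\{\x_i\}_{i\in I}$, where $\max_{i\in I}|\ip{\cdot}{\x_i}|$ is a norm. There are finitely many sets $I$, so the bound follows.
\end{proof}

\begin{lemma}\label{lem:descent}
Fix $\X$, an integer $\nu$, a bound $M$, and a tolerance $\varphi>0$. There is an integer $\nu'\ge1$ with the following property. Let $h>0$ and $\|\bb\|\le M$. Let $\z'$ be obtained from $\z$ by $\nu'$ cycles of $\nu+1$ updates $\z\leftarrow\z-h\X^\top\D(\z)\mathbf g$, with $\|\mathbf g\|\le M$. Suppose that the vectors $\mathbf g$ of each cycle add up to within $\varphi$ of $\bb$. Then
\[
\ip{\bb}{\sigma(\X\z')-\sigma(\X\z)}\le n\varphi^2\nu'h .
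\]
\end{lemma}

\begin{proof}
Suppose that there is a counterexample for every $\nu'$. By homogeneity we may take $h=1/\nu'$. Give each cycle duration $1/\nu'$. The interpolated displacements are then uniformly Lipschitz paths on $[0,1]$.

Pass to a subsequence along which these paths converge uniformly to a path $\mathbf q$, the vectors $\bb$ converge, and each initial preactivation converges to some $\pi_i\in[-\infty,\infty]$. Put $\pi_i(t)=\pi_i+\ip{\mathbf q(t)}{\x_i}$. We may also assume weak-$*$ convergence of the cycle sums of $\mathbf g$ to $\bb+\boldsymbol\psi(t)$, where $\|\boldsymbol\psi(t)\|\le\varphi$, and of the cycle sums of $\D(\z)\mathbf g$ to some $\mathbf c(t)$.

Then $\dot{\mathbf q}=-\sum_ic_i\x_i$. Almost everywhere, $c_i=b_i+\psi_i$ on the open set $\{\pi_i(t)>0\}$, $c_i=0$ on the open set $\{\pi_i(t)<0\}$, and $\ip{\dot{\mathbf q}}{\x_i}=0$ on $\{\pi_i(t)=0\}$. Therefore
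\[
\sum_{i:\,\pi_i(t)>0}b_i\ip{\dot{\mathbf q}}{\x_i}=-\|\dot{\mathbf q}\|^2-\sum_{i:\,\pi_i(t)>0}\psi_i\ip{\dot{\mathbf q}}{\x_i}\le-\|\dot{\mathbf q}\|^2+\sqrt n\,\varphi\|\dot{\mathbf q}\|\le\frac{n\varphi^2}4 .
\]
The integral of the left side over $[0,1]$ is the limit of $\ip{\bb}{\sigma(\X\z')-\sigma(\X\z)}$. That limit is at least $n\varphi^2$, a contradiction.
\end{proof}

\end{document}
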